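# A sharp threshold on the number of inducing points for nested aggregation of Gaussian process experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested aggregation makes Gaussian process regression scalable by dividing the data among experts and conditioning on their predictions at $m$ inducing points each. The method is known to be consistent, but consistency does not say how large $m$ must be to retain the accuracy of the full Gaussian process. In this paper, we determine this number exactly for periodic Matérn processes of any smoothness $\nu$ in any dimension $D$. With $m^*=\lfloor 2\nu+D/2\rfloor+2$ inducing points per expert, the mean squared error at a given test point is within a constant factor of that of the full Gaussian process, for every number of experts and every partition of the data. With fewer points, no placement achieves this. Under a random partition into $p$ experts, the effective sample size then drops by at least a power of $p$, or by $\log p$ in a borderline case. We determine the exact order of this loss whenever $m>\nu+1$.

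**Keywords** Gaussian process regression · Aggregation methods · Nested Kriging · Inducing points · Convergence rates

## 1 Introduction

Exact Gaussian process regression (full GPR) with $N$ observations takes $\mathcal O(N^3)$ time (Rasmussen and Williams 2006), so large datasets require approximations (Liu et al. 2020). Aggregation methods divide the data among $p$ experts and merge their predictions. Products of experts (Hinton 2002) and Bayesian committee machines (Tresp 2000; Deisenroth and Ng 2015; Liu et al. 2018) merge them under independence assumptions. Nested pointwise aggregation of experts (NPAE), also called nested Kriging, instead conditions exactly on the experts' predictions at the test point (Rullière et al. 2018). Nakai-Kasai and Tanaka (2022) interpreted NPAE as a block-diagonal sketch of the observations. They extended it to nested aggregation of experts using inducing points (NAE-IP), in which each expert reports its predictions at $m$ freely chosen points.

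NPAE and NAE-IP are consistent under suitable conditions. The proofs, however, bound the error of the aggregate by that of a single expert. They do not show whether the method recovers the accuracy lost by dividing the data, or whether additional inducing points are ever needed.

In this paper, we settle these questions for Matérn processes of smoothness $\nu>0$ on the $D$-dimensional torus. Put

$$
\theta=\frac{2\nu}{2\nu+D},\qquad \gamma=4\nu+D-2(m-1),\qquad m^*=\Big\lfloor 2\nu+\frac D2\Big\rfloor+2,
\tag{1}
$$

so that $m\ge m^*$ exactly when $\gamma<0$. Define

$$
\Gamma_m(p)=\begin{cases}1&\text{if }\gamma<0,\\ \log(2p)&\text{if }\gamma=0,\\ p^{\gamma/(2\nu+D+\gamma)}&\text{if }\gamma>0.\end{cases}
\tag{2}
$$

Full GPR has mean squared error (MSE) of order $N^{-\theta}$. We prove the following.

1. If $m>\nu+1$, then for every $p$ and every partition, a randomized rule finds $m$ inducing points per expert for which NAE-IP has MSE $\mathcal O((N/\Gamma_m(p))^{-\theta})$ (Theorem 6).
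2. If $m<m^*$ and $p\le N^{\theta/2}$, then under a random partition every placement has MSE at least of that order, with high probability. The placement may depend on all inputs, the partition, and the test point (Theorem 9).

Consequently, **NAE-IP attains the rate of full GPR uniformly over partitions if and only if $m\ge m^*$.** The threshold does not depend on $N$ or $p$, and it grows only linearly in $D$ (Table 1). Since $m^*\ge2$, NPAE is always below it.

**Table 1** The threshold $m^*$

| | $D=1$ | $D=2$ | $D=3$ | $D=8$ | $D=21$ | $D=26$ |
|---|---|---|---|---|---|---|
| $\nu=1/2$ | 3 | 4 | 4 | 7 | 13 | 16 |
| $\nu=3/2$ | 5 | 6 | 6 | 9 | 15 | 18 |
| $\nu=5/2$ | 7 | 8 | 8 | 11 | 17 | 20 |

The intuition is as follows. Each expert smooths over a wider region than full GPR does, and the aggregator must undo this by taking differences of the reported predictions. A set of $m$ points supports differences of order at most $m-1$. Such a difference of the kernel singularity $\|x\|^{2\nu}$ has a tail of size $\|x\|^{2\nu-m+1}$, which is square integrable exactly when $\gamma<0$.

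We use the following notation. $\|\cdot\|$ is the Euclidean norm and $*$ is convolution. $B(x,r)$ is the closed ball in the maximum norm, and $U_r=\bigcup_{u\in U}B(u,r)$. For a signed measure $c$ we write $c(F)=\int F\,dc$. The scales $r,R,\rho$ range over the dyadic numbers $1,1/2,1/4,\dots$. Constants in $\lesssim$, $\asymp$, and $\mathcal O$ may depend on $D$, $m$, the kernel, the noise variance, and the constants in Assumption 1. They never depend on $N$, $p$, the partition, the test point, or the inducing points. All statements are for $N$ larger than a constant of the same kind.

## 2 Gaussian process regression and aggregation methods

### 2.1 Full GPR

To exclude boundary effects we work on $\mathcal Q=(\mathbb R/\mathbb Z)^D$. We observe $z_j=f(x_j)+\epsilon_j$ for $j=1,\dots,N$. The errors $\epsilon_j\sim\mathcal N(0,\sigma^2)$, with $\sigma^2>0$, are independent of each other and of $f$. The process $f$ is centered Gaussian with covariance $K(x-x')$, where $K$ is the periodization of a Matérn function. Its Fourier coefficients are

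$$
\hat K(\omega)=\sigma_0^2\,(1+\omega^{\mathrm T}\Lambda\omega)^{-s},\qquad \omega\in\mathbb Z^D,\quad s=\nu+D/2,
$$

with $\Lambda$ positive definite. The hyperparameters are known. The norm of the reproducing kernel Hilbert space is given by $\|F\|_K^2=\sum_\omega|\hat F(\omega)|^2/\hat K(\omega)$.

Fix a test point $x^*$. A linear predictor has MSE

$$
\mathrm E\Big[\Big(f(x^*)-\sum_jw_jz_j\Big)^2\Big]=\Big\|K(\cdot-x^*)-\sum_jw_jK(\cdot-x_j)\Big\|_K^2+\sigma^2\|w\|^2 .
\tag{3}
$$

Full GPR attains the minimum, which we denote by $v_{\rm full}$. The inputs are fixed and satisfy the following assumption throughout.

**Assumption 1** There are constants $c_0,C_0>0$ such that every dyadic cube of side $r$ with $Nr^D\ge C_0\log N$ contains between $c_0Nr^D$ and $C_0Nr^D$ inputs.

Quasi-uniform designs satisfy this assumption. So do independent samples from a density bounded above and away from zero, with probability tending to one.

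### 2.2 Aggregation methods

#### 2.2.1 NPAE and NAE-IP

Let $I_1,\dots,I_p$ partition $\{1,\dots,N\}$, where $p\le N$. Let $\boldsymbol z_i$ and $\boldsymbol K_{ii}$ be the observation vector and kernel matrix of expert $i$, and write $F(\boldsymbol X_i)=(F(x_j))_{j\in I_i}$. The expert's posterior mean is

$$
\mu_i=\sum_{j\in I_i}\xi_jK(\cdot-x_j),\qquad (\xi_j)_{j\in I_i}=(\boldsymbol K_{ii}+\sigma^2\boldsymbol I)^{-1}\boldsymbol z_i .
$$

In particular,

$$
z_j=\mu_i(x_j)+\sigma^2\xi_j\qquad(j\in I_i).
\tag{4}
$$

Given sets $\bar X_i$ of inducing points, NAE-IP predicts $f(x^*)$ by its conditional expectation given $\{\mu_i(u):u\in\bar X_i,\ i\le p\}$. This is the best predictor of the form $\sum_ic_i(\mu_i)$ with $c_i$ a signed measure on $\bar X_i$. The weights that $c_i(\mu_i)$ puts on $\boldsymbol z_i$ are

$$
\boldsymbol w_i=(\boldsymbol K_{ii}+\sigma^2\boldsymbol I)^{-1}(K*c_i)(\boldsymbol X_i).
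\tag{5}
$$

NPAE is the case $\bar X_i=\{x^*\}$. For a given partition, let $v_m$ be the infimum of the MSE of NAE-IP over all choices with $|\bar X_i|\le m$. The choice may depend on everything except the observed values $z_j$. Clearly $v_m\ge v_{\rm full}$.

The restriction to sketches made of the experts' predictions matters. An unrestricted block-diagonal sketch needs only one row per expert, namely the corresponding block of the weights of full GPR.

#### 2.2.2 Consistency and rates

Bachoc et al. (2022) proved consistency of NPAE. Nakai-Kasai and Tanaka (2022) proved it for NAE-IP and proposed optimizing the sketch as future work. We know of no published convergence rate for either method.

Rates are known for other distributed methods. Plain averaging of local posteriors is suboptimal, and rescaling the local prior or likelihood repairs it for identically distributed sub-datasets (Szabó and van Zanten 2019; Hadji et al. 2022; see also Zhang et al. 2015). In the regression model these results restrict the number of experts. Szabó et al. (2023) treat spatial partitions. Our upper bound leaves the experts unchanged and allows every partition. Our lower bound allows optimal aggregation weights and optimal inducing points.

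The closest analytic result is due to Chen et al. (2022). For $D=1$ and half-integer $\nu$, they showed that $2\nu+2$ Matérn translates, and no fewer, can form a compactly supported function. This number equals $m^*$ in that case. They also showed that no such function exists for other $\nu$. Differences of kernels likewise underlie polyharmonic B-splines (Rabut 1992). These results do not bound the error of an aggregated prediction, and our construction does not need compact support.

## 3 Number of inducing points

Throughout this section $q=m-1$ and $J=\lfloor2\nu+D/2\rfloor$.

### 3.1 Multiscale reformulation

We call a smooth function $F$ an *$r$-bump at $x$* if it is supported in $B(x,2r)$ and $\|\partial^\alpha F\|_\infty\lesssim r^{-|\alpha|}$ for each multi-index $\alpha$. Integration by parts gives $|\hat F(\omega)|\lesssim r^D(1+r\|\omega\|)^{-t}$ for each fixed $t$. Hence

$$
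\|F\|_K\lesssim r^{-\nu}.
\tag{6}
$$

**Proposition 2** *One has $K=\sum_rK_r$, where $r^{-2\nu}K_r$ is an $r$-bump supported in $B(0,r)$.*

*Proof* Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals one on $[-1/2,1/2]^D$ and vanishes outside $[-1,1]^D$. The series expansion of the modified Bessel function gives $K=K^{(0)}+K^{(1)}\varrho^{2\nu}l$. Here $K^{(0)}$ and $K^{(1)}$ are smooth and $\varrho$ is a Euclidean norm. The last factor is $l=\chi(4\,\cdot)$ if $\nu\notin\mathbb N$, and $l=\chi(4\,\cdot)\log\varrho$ if $\nu\in\mathbb N$.

The function $\Phi=\varrho^{2\nu}(l-l(2\,\cdot))$ is smooth. Indeed, near the origin it vanishes in the first case and is a polynomial in the second. Take $K_r=r^{2\nu}K^{(1)}\Phi(\cdot/r)$, and add $K^{(0)}$ to $K_1$. The sum telescopes to $K$. □

We write $K_{\le R}$ and $K_{>R}$ for the corresponding partial sums. Let $\mathcal L$ be the Fourier multiplier with symbol $1/\hat K$, so that $K*\mathcal LF=F$ for smooth $F$.

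**Proposition 3** *There is a finite set $\mathcal V$ of unit vectors with the following property. If $F$ is a $\rho$-bump supported in $B(x,\rho)$, then*

$$
\mathcal LF=\rho^D\lambda_0+\rho^D\sum_{r\ge\rho}\sum_{e\in\mathcal V}r^{q-2s-D}\,\partial_e^q\lambda_{r,e},
\tag{7}
$$

*where $\|\lambda_0\|_\infty\lesssim1$ and each $\lambda_{r,e}$ is an $r$-bump at $x$. In particular,*

$$
|\mathcal LF|\lesssim\rho^D\sum_{r\ge\rho}r^{-2s-D}\,\mathbf 1_{B(x,2r)}.
\tag{8}
$$

*Proof* Choose an integer $t$ with $\nu'=t-s-D/2>q/2$. Then $\mathcal LF=\mathcal P(K'*F)$, where $K'$ is a periodic Matérn kernel of smoothness $\nu'$ and $\mathcal P$ is the differential operator with symbol $(1+\omega^{\mathrm T}\Lambda\omega)^t$.

The $q$th powers of linear forms span the homogeneous polynomials of degree $q$. Hence $\mathcal P=\mathcal P_0+\sum_{e\in\mathcal V}\partial_e^q\mathcal P_e$ for a finite set $\mathcal V$, where $\mathcal P_0$ has order less than $q$ and $\mathcal P_e$ has order at most $2t-q$.

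Apply Proposition 2 to $K'$, and put $F_\rho=K'_{\le\rho}*F$ and $F_r=K'_r*F$ for $r>\rho$. Each $F_r$ is $\rho^Dr^{2\nu'}$ times an $r$-bump at $x$. This follows by differentiating $F$ when $r=\rho$ and $K'_r$ otherwise. Since $2\nu'+q-2t=q-2s-D$, the terms $\partial_e^q\mathcal P_eF_r$ have the stated form. Finally, $\sum_r\|\mathcal P_0F_r\|_\infty\lesssim\rho^D\sum_rr^{2\nu'-q}\lesssim\rho^D$. □

We now fix two bandwidths. Put $n=N/p$, and let $H$ be the largest dyadic number with $H^{2s}\le1/n$. Let $h$ be the largest dyadic number with $h\le H/4$ and

$$
(H/h)^{2s}\,\Gamma\ge p,\qquad\text{where }\ \Gamma=\sum_{h\le r\le H}(r/h)^\gamma .
$$

Then $(H/h)^{2s}\Gamma\asymp p$. With $M=Nh^D$, it follows that

$$
\Gamma\asymp\Gamma_m(p),\qquad Mh^{2\nu}\asymp\Gamma,\qquad h^{2\nu}\asymp(\Gamma/N)^\theta,\qquad M\gtrsim N^\theta .
\tag{9}
$$

Let $B=B(x^*,h)$, and let $\pi(x)$ be the vector of monomials of degree at most $J$ in $(x-x^*)/h$. Define

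$$
\psi(x)=\chi\big((x-x^*)/h\big)\,\pi(x),\qquad \boldsymbol G=\sum_{j=1}^N\psi(x_j)\pi(x_j)^{\mathrm T}.
$$

The next proposition records two standard facts about local polynomials.

**Proposition 4** *(a) There is a random polynomial $P_f$ of degree at most $J$ such that $\mathrm E[(f(x)-P_f(x))^2]\lesssim h^{2\nu}$ on $B$.*

*(b) Fix $\delta>0$. For every set $S$ of at least $\delta M$ inputs in $B$, the smallest eigenvalue of $\sum_{x_j\in S}\pi(x_j)\pi(x_j)^{\mathrm T}$ is $\gtrsim M$, with constants depending on $\delta$. The smallest eigenvalue of $\boldsymbol G$ is also $\gtrsim M$.*

*Proof* (a) The frequencies $\|\omega\|>1/h$ of $f$ have total variance $\mathcal O(h^{2\nu})$. Let $P_f$ be the Taylor polynomial at $x^*$ of the remaining part. Since $J+1>\nu$, its remainder on $B$ has variance $\lesssim h^{2J+2}\sum_{\|\omega\|\le1/h}\|\omega\|^{2J+2}\hat K(\omega)\lesssim h^{2\nu}$.

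(b) By compactness, the volume of $\{x\in B(x^*,2h):|a^{\mathrm T}\pi(x)|\le2\eta\}$ is $o(1)h^D$ as $\eta\to0$, uniformly over unit vectors $a$. The smallest cubes covered by Assumption 1 have side $o(h)$. Those that meet $\{x\in B:|a^{\mathrm T}\pi(x)|\le\eta\}$ therefore lie in the preceding set. For a small fixed $\eta$ they contain at most $\delta M/2$ inputs, so $\sum_S(a^{\mathrm T}\pi(x_j))^2\ge\eta^2\delta M/2$. For $\boldsymbol G$, apply this to the inputs in $B(x^*,h/2)$. □

### 3.2 Construction of inducing points

A local polynomial estimator uses the statistic $\sum_j\psi(x_j)z_j$. By Eq. (4), the share of expert $i$ in this statistic is

$$
\sigma^2\sum_{j\in I_i}\psi(x_j)\xi_j+\sum_{j\in I_i}\psi(x_j)\mu_i(x_j).
$$

We let each expert estimate one of the two sums without bias from at most $m$ values of $\mu_i$. This combines the representation $\psi=K*\mathcal L\psi$, familiar in kernel approximation (DeVore and Ron 2010), with Maurey's sampling argument (Pisier 1981).

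In Algorithm 1, $M_i$ is the number of inputs of expert $i$ in $B$. The constant $\delta>0$ is fixed in the proof of Theorem 6.

**Algorithm 1** Construction of inducing points

1. If some $M_i\ge\delta M$, set $\bar X_i=\{x^*\}$ for all $i$ and stop.
2. Otherwise, each expert independently tosses a fair coin and makes the following draws.
   - *Heads.* Draw $r\in\{h,2h,\dots,1\}$ with probability $\varpi_r\propto r^{-D/2}$. Then draw independently $e$ uniformly from $\mathcal V$, $y$ uniformly from $B(x^*,2r)$, and $T$ from the standard exponential distribution. Set $\bar X_i=\{y-lrTe:l=0,\dots,q\}$.
   - *Tails.* Draw one of the expert's own inputs in $B$ uniformly, say $x_{j(i)}$, and set $\bar X_i=\{x_{j(i)}\}$. If $M_i=0$, report nothing.

For a function $b$, define

$$
\|b\|_i^2=\mathrm E\Big[\Big(\sum_{j\in I_i}b(x_j)\xi_j\Big)^2\Big]=b(\boldsymbol X_i)^{\mathrm T}(\boldsymbol K_{ii}+\sigma^2\boldsymbol I)^{-1}b(\boldsymbol X_i).
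$$

For vector-valued $b$ we sum over the components. The bound $\boldsymbol K_{ii}\succeq0$ and the reproducing property give

$$
\|b\|_i\le\min\{\sigma^{-1}\|b(\boldsymbol X_i)\|,\ \|b\|_K\}.
\tag{10}
$$

We write $\mathrm E'$ for expectation over the draws of the algorithm.

**Proposition 5** *Let $q>\nu$. There is a random vector-valued measure $c$, supported on the $m$ points drawn in the case of heads, such that for every partition*

$$
\mathrm E'[K*c]=\psi,\qquad \mathrm E'\Big[\sum_{i=1}^p\|K*c\|_i^2\Big]\lesssim M\Gamma .
$$

*Proof* Let $\Delta_uF=F(\cdot+u)-F$. For imaginary $\zeta$,

$$
\mathrm E'[(\exp(\zeta T)-1)^q]=\sum_{l=0}^q\binom ql\frac{(-1)^{q-l}}{1-l\zeta}=\frac{q!\,\zeta^q}{\prod_{l=1}^q(1-l\zeta)} .
$$

Apply Eq. (7) to the components of $\psi$, and put $\tilde\lambda_{r,e}=\frac1{q!}\prod_{l=1}^q(1-lr\partial_e)\lambda_{r,e}$. Its components are $r$-bumps at $x^*$. Comparing Fourier coefficients shows that $r^q\partial_e^q\lambda_{r,e}$ is the average of $\Delta^q_{rTe}\tilde\lambda_{r,e}$ over $T$. Hence

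$$
c=\frac{|\mathcal V|\,{\rm vol}\,B(x^*,2r)\,h^D}{\varpi_r\,r^{2s+D}}\,\tilde\lambda_{r,e}(y)\sum_{l=0}^q(-1)^{q-l}\binom ql\delta_{y-lrTe}+\mathbf 1_{\{r=1\}}\frac{h^D}{\varpi_1}\lambda_0(y)\,\delta_y
$$

satisfies $\mathrm E'[K*c]=K*\mathcal L\psi=\psi$.

We claim that $b=\Delta^q_{rTe}K(\cdot-y)$ satisfies

$$
\sum_i\|b\|_i^2\lesssim(1+T)^{2q}\,N\,r^{4\nu+D}\,\Gamma .
\tag{11}
$$

Write $b=\sum_{\rho\ge h}b_\rho$, where $b_h$ is the contribution of $K_{\le h}$ and $b_\rho$ is that of $K_\rho$ for $\rho>h$. Put $d_\rho=(1+T)^q\rho^{2\nu}\min(1,r/\rho)^q$. By Proposition 2, $b_\rho$ is supported in $m$ balls of radius $\rho$, and $|b_\rho|\lesssim d_\rho$. Applying Eq. (6) to $K_\rho$ and $\partial_e^qK_\rho$ also gives $\|b_\rho\|_K\lesssim d_\rho\rho^{-\nu}$ for $\rho>h$.

Split $b=b'+b''$ with $b'=\sum_{h\le\rho\le H}b_\rho$. Assumption 1 and the Cauchy–Schwarz inequality give

$$
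\sum_{j=1}^Nb'(x_j)^2\lesssim N\sum_{h\le\rho'\le\rho\le H}d_{\rho'}d_\rho\,\rho'^D\lesssim N\sum_{h\le\rho\le H}d_\rho^2\rho^D .
$$

Here $d_\rho^2\rho^D$ equals $(1+T)^{2q}\rho^{4\nu+D}$ for $\rho\le r$, and $(1+T)^{2q}r^{4\nu+D}(\rho/r)^\gamma$ for $\rho>r$. The last sum is therefore bounded as in Eq. (11).

Since $q>\nu$, we have $\|b''\|_K\lesssim(1+T)^qr^\nu\min(1,r/H)^{q-\nu}$. Using $p\asymp NH^{2s}$, we obtain

$$
p\|b''\|_K^2\lesssim(1+T)^{2q}Nr^{4\nu+D}\times\begin{cases}1&\text{if }r\ge H,\\(H/r)^\gamma&\text{if }r<H.\end{cases}
$$

The last factor is at most $\Gamma$. Eq. (10) now proves Eq. (11).

Finally, $\varpi_r\asymp(h/r)^{D/2}$, $4\nu+D=4s-D$, and $\sum_i\|K(\cdot-y)\|_i^2\lesssim N$. Therefore

$$
\mathrm E'\Big[\sum_i\|K*c\|_i^2\Big]\lesssim\sum_{r\ge h}\frac{h^{2D}r^{-4s}}{\varpi_r}\,Nr^{4s-D}\Gamma\lesssim M\Gamma\sum_{r\ge h}(h/r)^{D/2}\lesssim M\Gamma .\qquad\square
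$$

### 3.3 Upper bound for every partition

**Theorem 6** *Let $m>\nu+1$. For every $p\le N$, every partition, and every $x^*$, with probability at least $1/2$ Algorithm 1 returns inducing points for which the MSE of NAE-IP is $\lesssim(\Gamma_m(p)/N)^\theta$. In particular,*

$$
v_m\lesssim\big(\Gamma_m(p)/N\big)^\theta .
$$

*Proof* By Eq. (9), it suffices to exhibit one linear combination of the reported values with MSE $\mathcal O(h^{2\nu})$. Note that $\sum_iM_i\lesssim M$.

Suppose first that some $M_i\ge\delta M$. Fit a polynomial of degree $J$ by least squares to that expert's data in $B$, and evaluate it at $x^*$. By Proposition 4(b) its weights are $\mathcal O(1/M)$. By Proposition 4(a) its MSE is $\lesssim h^{2\nu}+1/M\lesssim h^{2\nu}$. The reported value $\mu_i(x^*)$ is at least as accurate.

Suppose now that all $M_i<\delta M$. In the case of heads, let $\tilde c_i$ be twice the expert's copy of the measure in Proposition 5. In the case of tails, let $\tilde\beta_i=2M_i\psi(x_{j(i)})\delta_{x_{j(i)}}$. Each measure is zero otherwise. Then

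$$
\mathrm E'[K*\tilde c_i]=\psi,\qquad \mathrm E'[\tilde\beta_i]=\beta_i:=\sum_{j\in I_i}\psi(x_j)\delta_{x_j}.
$$

The vector $\boldsymbol S=\sum_i\{\sigma^2\tilde c_i(\mu_i)+\tilde\beta_i(\mu_i)\}$ is linear in the reported values. Put $\tilde\beta=\sum_i\tilde\beta_i$. Eq. (4) gives $\boldsymbol S=\tilde\beta(f)+\boldsymbol R$, where

$$
\boldsymbol R=\sum_j\psi(x_j)\epsilon_j+\sigma^2\sum_i\sum_{j\in I_i}(K*\tilde c_i-\psi)(x_j)\,\xi_j+\sum_i(\tilde\beta_i-\beta_i)(\mu_i-f).
$$

The first term has second moment $\mathcal O(M)$. Given the data, the summands over $i$ in each of the other two terms are independent and centered. By Proposition 5, the second term has second moment $\mathcal O(M\Gamma)$. That of the third is

$$
\lesssim\sum_iM_i\sum_{j\in I_i,\ x_j\in B}\mathrm E[(\mu_i(x_j)-f(x_j))^2].
$$

The posterior mean is at least as accurate as the orthogonal projection of the expert's observations in $B$ onto the values of polynomials of degree at most $J$. This projection has bounded rank, so Proposition 4(a) bounds the inner sum by $\mathcal O(1+M_ih^{2\nu})$. The whole expression is thus $\lesssim M+M^2h^{2\nu}\lesssim M\Gamma$. By Markov's inequality, $\mathrm E[\|\boldsymbol R\|^2]\lesssim M\Gamma$ with probability at least $3/4$ over the draws.

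It remains to correct the sampling error on polynomials, as in calibration estimators (Deville and Särndal 1992). The matrix $\tilde{\boldsymbol G}=\tilde\beta(\pi^{\mathrm T})$ has mean $\boldsymbol G$, and its entries have variance $\lesssim\sum_iM_i^2\lesssim\delta M^2$. By Proposition 4(b) and Chebyshev's inequality, we can fix $\delta$ so that $\|\tilde{\boldsymbol G}^{-1}\|\lesssim1/M$ with probability at least $3/4$.

On both events, consider the predictor $\pi(x^*)^{\mathrm T}\tilde{\boldsymbol G}^{-1}\boldsymbol S$. The measure $\pi(x^*)^{\mathrm T}\tilde{\boldsymbol G}^{-1}\tilde\beta$ is supported in $B$ and has total variation $\mathcal O(1)$. It maps every polynomial of degree at most $J$ to its value at $x^*$. By Proposition 4(a), the predictor has MSE $\lesssim h^{2\nu}+\Gamma/M\asymp h^{2\nu}$. □

### 3.4 Lower bound for every placement

A lower bound must allow inducing points that nearly coincide and carry very large coefficients. We therefore measure a signed measure $c$ at scale $r$ by

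$$
A(r)=\sup\big\{|c(F)|:\ F\text{ smooth},\ \|\partial^\alpha F\|_\infty\le r^{-|\alpha|}\text{ for }|\alpha|\le q\big\}.
$$

By definition,

$$
A(R)\le A(r)\le(R/r)^qA(R)\qquad(r\le R).
\tag{12}
$$

The next proposition shows that, for a measure on $q+1$ points, bumps suffice to detect $A(r)$. Together with Eq. (12), it plays the role of Turán's inequality for exponential sums (see Nazarov 1994).

**Proposition 7** *Let $c\ne0$ be supported on a set $U$ of at most $q+1$ points, and let $r\le1/4$. Then $A(r)\lesssim|c(F)|$ for some $r$-bump $F$ supported in a ball of radius $r$ that meets $U$.*

*Proof* We use Kergin interpolation (Kergin 1980; Micchelli and Milman 1980). If $F_0$ is smooth on a convex set containing $u_0,\dots,u_t$, then

$$
P(x)=\sum_{l=0}^t\int_{\Sigma_l}\nabla^lF_0\Big(\sum_{a=0}^l\kappa_au_a\Big)[x-u_0,\dots,x-u_{l-1}]\,d\kappa
$$

is a polynomial of degree at most $t$ that agrees with $F_0$ at these points. Here $\Sigma_l$ is the standard simplex, of volume $1/l!$.

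Take $F_0$ admissible in the definition of $A(r)$, with $|c(F_0)|\ge A(r)/2$. Take a partition of unity by $r$-bumps $\eta_k$ supported in balls of radius $r$ centered on the grid $r\mathbb Z^D$. Only $\mathcal O(1)$ of these balls meet $U$. In each of them, let $P_k$ be the Kergin interpolant of $F_0$ at the points of $U$ in the ball.

The formula involves derivatives of order at most $q$, so $P_k=\mathcal O(1)$ on the ball. Since $P_k$ has bounded degree, $\eta_kP_k$ is an $r$-bump. The claim follows from $c(F_0)=\sum_kc(\eta_kP_k)$. □

In the rest of this subsection, up to Theorem 9, let $m<m^*$ and $p\le N^{\theta/2}$. Thus $q\le2\nu+D/2$. Since $\Gamma\lesssim p$, Eq. (9) gives

$$
nh^D\gtrsim h^{-2\nu}/p\gtrsim N^{\theta(1-\theta)/2}.
\tag{13}
$$

Let $\ell$ be the smallest dyadic number with $n\ell^D\ge C_1\log N$, where $C_1\ge C_0$ is a large constant. By Eq. (13), $\ell/h\to0$ uniformly as $N\to\infty$. We call an expert *regular* if each dyadic cube of side $\ell$ contains between $c_0n\ell^D/2$ and $2C_0n\ell^D$ of its inputs.

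The next proposition is the main step. It says that the weights of a regular expert are nearly polynomial on $B$, wherever its inducing points lie.

**Proposition 8** *Let expert $i$ be regular, and let $c$ be supported on at most $m$ points. Suppose that the corresponding weights in Eq. (5) satisfy $\|\boldsymbol w_i\|=1$. Then there is a polynomial $P$ of degree at most $J$ such that*

$$
\sup_B|P|\lesssim(nh^D)^{-1/2},\qquad\sum_{j\in I_i,\ x_j\in B}|\sigma^2w_j-P(x_j)|\lesssim\Big(\frac{nh^D}\Gamma\Big)^{1/2}+(\log N)^{1/2}.
$$

*Proof* All sums over $j$ are restricted to $I_i$. Let $U$ be the support of $c$, and put $\tau=\sum_jw_j\delta_{x_j}$ and $g=K*(c-\tau)$. Eq. (5) says that $g(x_j)=\sigma^2w_j$. Define

$$
a(r)=r^{2\nu}A(r),\qquad\tilde a(r)=n^{1/2}r^{2\nu+D/2},\qquad Z(r)=a(r)+\tilde a(r).
$$

For $r\le R$, Eq. (12) gives

$$
(r/R)^{2\nu}a(R)\le a(r)\le(r/R)^{2\nu-q}a(R)\le(r/R)^{-D/2}a(R).
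\tag{14}
$$

The function $K_r*c$ is supported in $U_r$, and $|\partial^\alpha K_r*c|\lesssim a(r)r^{-|\alpha|}$. For $r\ge\ell$, a ball of radius $r$ has $|\tau|$-mass $\lesssim(nr^D)^{1/2}$. For these $r$ we thus have $|\partial^\alpha K_r*\tau|\lesssim\tilde a(r)r^{-|\alpha|}$ and $|K_{\le r}*\tau|\lesssim\tilde a(r)$.

*Step 1: local structure of $g$.* Let $Q$ be a dyadic cube of side $R\ge h$, or let $Q=B$ and $R=h$. Let $P_Q$ be the Taylor polynomial of degree $J$ of $K_{>R}*(c-\tau)$ at the center of $Q$, with remainder $g_Q$. On $Q$,

$$
g=P_Q+g_Q-K_{\le R}*\tau+\sum_{r\le R}K_r*c .
\tag{15}
$$

Since $J+1>2\nu+D/2$, we have $|g_Q|+R\|\nabla g_Q\|\lesssim\sum_{r>R}(R/r)^{J+1}Z(r)\lesssim Z(R)$.

If $V\subset Q$ has volume $\lesssim(\eta R)^D$ with $\eta\le1$, then Eqs. (14) and (15) give

$$
R^{-D}\int_V|g-P_Q|\lesssim\eta^DZ(R)+\sum_{r\le R}\min(\eta,r/R)^Da(r)\lesssim\eta^{D/2}Z(R).
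\tag{16}
$$

Write $Y_Q=R^{-D}\int_Q|g|$. Taking $V=Q$ and using the equivalence of norms on polynomials, we obtain

$$
\sup_Q|P_Q|\lesssim Y_Q+Z(R).
\tag{17}
$$

*Step 2: the weights control $g$.* We show that, for each fixed $\varepsilon>0$ and large $N$, every dyadic cube $Q$ of side $R\ge h$ satisfies

$$
Y_Q\lesssim\frac1{nR^D}\sum_{x_j\in Q}|w_j|+\varepsilon Z(R),
\tag{18}
$$

with a constant independent of $\varepsilon$.

Fix a small dyadic $\eta$, and take $N$ so large that $\ell\le\eta h$. Divide $Q$ into cells of side $\ell$. The cells that meet $U_{\eta R}$ have total volume $\lesssim(\eta R)^D$. By Eqs. (16) and (17), they contribute $\lesssim\eta^{D/2}(Y_Q+Z(R))$ to $Y_Q$.

On any other cell, $K_{\le\eta R}*c$ vanishes and $|K_{\le\eta R}*\tau|\lesssim\eta^{D/2}Z(R)$. The remaining terms of Eq. (15) have gradient at most $C_\eta(Y_Q+Z(R))/R$, where $C_\eta$ depends on $\eta$. This bounds the oscillation of $g$ on the cell. The cell also contains $\gtrsim n\ell^D$ inputs, at which $g=\sigma^2w_j$. Summing over all cells gives

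$$
Y_Q\lesssim\frac1{nR^D}\sum_{x_j\in Q}|w_j|+\Big(\eta^{D/2}+C_\eta\frac\ell h\Big)\big(Y_Q+Z(R)\big).
$$

Choosing $\eta$ small and then $N$ large proves Eq. (18).

*Step 3: the weights control $c$.* Let $h\le r\le H$, and take $F$ from Proposition 7. This is possible because $H\le1/4$ for large $N$. We have

$$
c(F)=\tau(F)+\int g\,\mathcal LF,\qquad r^{2\nu}|\tau(F)|\lesssim\tilde a(r).
$$

Apply Eq. (8). Its ball at scale $R$ is covered by $\mathcal O(1)$ dyadic cubes of side $R$ contained in $U_{4R}$. With $W(R)=(nR^D)^{-1}\sum_{x_j\in U_{4R}}|w_j|$, Eq. (18) yields

$$
a(r)\lesssim\tilde a(r)+\sum_{R\ge r}(r/R)^{2s}\big(W(R)+\varepsilon Z(R)\big).
$$

Since $Z(R)\le(R/r)^{2s-D/2}Z(r)$, the terms containing $\varepsilon$ sum to $\mathcal O(\varepsilon Z(r))$. For a small fixed $\varepsilon$ they can be absorbed, leaving

$$
r^{D/2}Z(r)\lesssim n^{-1/2}(r/H)^{2s}+\sum_{R\ge r}(r/R)^{2s+D/2}\,R^{D/2}W(R).
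\tag{19}
$$

Let $y_h$ be the Euclidean norm of the weights in $U_{4h}$. For $\rho>h$, let $y_\rho$ be that of the weights in $U_{4\rho}\setminus U_{2\rho}$. Then $\sum_\rho y_\rho^2\le1$, and the Cauchy–Schwarz inequality gives

$$
R^{D/2}W(R)\lesssim n^{-1/2}\sum_{h\le\rho\le R}(\rho/R)^{D/2}y_\rho .
$$

Apply Young's inequality for sequences to this bound and to Eq. (19). The result is $\sum_{h\le r\le H}r^DZ(r)^2\lesssim1/n$.

On the other hand, Eq. (14) and the formula for $\tilde a$ give $r^DZ(r)^2\ge(r/h)^\gamma h^DZ(h)^2$ for $r\ge h$. Summing over $h\le r\le H$, we conclude that

$$
Z(h)\lesssim(nh^D\,\Gamma)^{-1/2}.
\tag{20}
$$

*Step 4: conclusion.* Take $P=P_B$. Cover $B$ by $\mathcal O(1)$ dyadic cubes of side $h$. Eqs. (17), (18), and (20), with the Cauchy–Schwarz inequality, give $\sup_B|P|\lesssim(nh^D)^{-1/2}$.

Outside $U_\ell$, the terms $K_r*c$ with $r\le\ell$ vanish. Eqs. (14), (15), and (20) therefore give

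$$
\sum_{x_j\in B\setminus U_\ell}|\sigma^2w_j-P(x_j)|\lesssim nh^DZ(h)+\sum_{\ell<r\le h}nr^Da(r)\lesssim\Big(\frac{nh^D}\Gamma\Big)^{1/2}.
$$

The set $U_\ell$ contains $\mathcal O(\log N)$ inputs of the expert. Their contribution is $\lesssim(\log N)^{1/2}+(nh^D)^{-1/2}\log N\lesssim(\log N)^{1/2}$. □

**Theorem 9** *Let $m<m^*$ and $p\le N^{\theta/2}$, and fix $x^*$. Assign each observation independently to a uniformly chosen expert. With probability at least $1-1/N$ over the partition,*

$$
v_m\gtrsim\big(\Gamma_m(p)/N\big)^\theta .
$$

*Proof* Suppose that a linear predictor and a function $\phi$ satisfy $|\boldsymbol w_i^{\mathrm T}\phi(\boldsymbol X_i)|\le\iota_i\|\boldsymbol w_i\|$ for all $i$. Write $\phi(x^*)$ as the sum of $\phi(x^*)-\sum_jw_j\phi(x_j)$ and $\sum_jw_j\phi(x_j)$. The reproducing property, Eq. (3), and the Cauchy–Schwarz inequality give

$$
{\rm MSE}\ge\frac{\phi(x^*)^2}{\|\phi\|_K^2+\sigma^{-2}\sum_i\iota_i^2}.
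\tag{21}
$$

We choose $\phi$ orthogonal to polynomials on the inputs. Put $\phi_0(x)=\chi((x-x^*)/(\eta h))$ and

$$
\phi=\phi_0-\psi^{\mathrm T}\boldsymbol G^{-1}\sum_{j=1}^N\phi_0(x_j)\pi(x_j).
$$

Then $\sum_j\phi(x_j)\pi(x_j)=0$. The subtracted term is $\mathcal O(\eta^D)$ by Proposition 4(b). For a small fixed $\eta$, the function $\phi$ is therefore an $h$-bump supported in $B$, with $\phi(x^*)\ge1/2$.

The vector $\sum_{j\in I_i}\phi(x_j)\pi(x_j)$ has mean zero. Its components are sums of independent bounded variables with total variance $\mathcal O(nh^D)$. Apply Bernstein's inequality to these sums and to the at most $N$ cell counts, and take a union bound. For $C_1$ large, with probability at least $1-1/N$ every expert is regular and satisfies

$$
\Big\|\sum_{j\in I_i}\phi(x_j)\pi(x_j)\Big\|\lesssim(nh^D\log N)^{1/2}.
$$

This event does not involve the inducing points.

On this event, take any weights of the form in Eq. (5), normalized so that $\|\boldsymbol w_i\|=1$. With $P$ from Proposition 8,

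$$
\sigma^2|\boldsymbol w_i^{\mathrm T}\phi(\boldsymbol X_i)|\le\Big|\sum_{j\in I_i}\phi(x_j)P(x_j)\Big|+\|\phi\|_\infty\sum_{j\in I_i,\ x_j\in B}|\sigma^2w_j-P(x_j)|\lesssim\Big(\frac{nh^D}\Gamma+\log N\Big)^{1/2}.
$$

Thus every NAE-IP predictor with at most $m$ points per expert satisfies Eq. (21) with $\sum_i\iota_i^2\lesssim M/\Gamma+p\log N$. By Eqs. (6), (9), and (13), the denominator in Eq. (21) is $\mathcal O(h^{-2\nu})$. Hence $v_m\gtrsim h^{2\nu}$. □

**Corollary 10** *Along any sequence of designs satisfying Assumption 1, $v_{\rm full}\asymp N^{-\theta}$. The ratio $v_m/v_{\rm full}$ is bounded uniformly over all large $N$, all $p$, and all partitions if and only if*

$$
m\ge\lfloor2\nu+D/2\rfloor+2 .
$$

*Proof* Apply Eq. (21) with $\phi=\chi((\cdot-x^*)/r)$, $r\asymp N^{-1/(2s)}$, and $\iota_i=\|\phi(\boldsymbol X_i)\|$. This gives $v_{\rm full}\gtrsim N^{-\theta}$. Since $m^*>\nu+1$, Theorem 6 gives $v_{\rm full}\le v_m\lesssim N^{-\theta}$ for $m\ge m^*$. For $m<m^*$, apply Theorem 9 with $p=\lfloor N^{\theta/2}\rfloor$, for which $\Gamma_m(p)\to\infty$. □

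**Corollary 11** *Let $m>\nu+1$ and $p\le N^{\theta/2}$. The maximum of $v_m/v_{\rm full}$ over partitions into $p$ experts is of order $\Gamma_m(p)^\theta$. A random partition attains this order with probability at least $1-1/N$.*

*Proof* Combine Theorems 6 and 9 with Corollary 10, using $v_m\ge v_{\rm full}$ when $m\ge m^*$. □

For example, take the Matérn-$3/2$ kernel in two dimensions. With $m=3$, $4$, $5$, and $6$ optimally placed inducing points, the worst-case ratio is of order $p^{3/10}$, $p^{6/35}$, $(\log 2p)^{3/5}$, and $1$ at most, respectively. More precisely, $\gamma=4,2,0,-2$ and $\theta=3/5$, so the exact orders are

$$
p^{4/15},\qquad p^{6/35},\qquad(\log2p)^{3/5},\qquad1 .
$$

### 3.5 Time complexity

For sub-datasets of equal size, training the experts takes $\mathcal O(N^3/p^2)$ time. Each test point then takes $\mathcal O(mN^2+m^3p^3)$ time (Nakai-Kasai and Tanaka 2022). Since $m^*$ is a constant, NAE-IP at the threshold has the same order of complexity as NPAE.

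Algorithm 1 needs one pass over the inputs and a few random draws per expert. The coefficients in Proposition 5 are used only in the analysis, because NAE-IP finds the optimal coefficients itself. The predictive variance does not depend on the observed values. One can therefore repeat the algorithm $t$ times and keep the draw with the smallest variance, which reduces the failure probability to at most $2^{-t}$.

## 4 Conclusion

We have shown that $\lfloor2\nu+D/2\rfloor+2$ inducing points per expert are necessary and sufficient for nested aggregation to attain the rate of full GPR under every partition. Below this number, optimizing the inducing points and the aggregation weights cannot prevent a loss that grows with the number of experts.

For $p\le N^{\theta/2}$, the exact order of the loss is determined when $m>\nu+1$. For $m\le\nu+1$ we have proved only the lower bound. The results concern a periodic domain, known hyperparameters, and the MSE under the prior, and their constants depend on the dimension. Domains with boundary and estimated hyperparameters remain to be studied.
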